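# Bounds for DefiniteBoost and the Matrix Exponentiated Gradient Update without the Golden-Thompson Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convergence theorem of Tsuda, Rätsch and Warmuth (2005) for *DefiniteBoost*, the extension of AdaBoost to symmetric positive definite matrices. The difficulty is to bound the trace of the exponential of a sum of two non-commuting matrices, which is normally done with the Golden-Thompson inequality. We obtain the same bound by summing one scalar inequality over two eigenbases. The proof needs nothing from matrix analysis beyond the spectral theorem, and it loses nothing in the constants. The iteration bound for DefiniteBoost and the relative loss bound for the *matrix exponentiated gradient* (MEG) update follow as well. We also correct a sign misprint in the published step size.

## 1. Introduction

Multiplicative updates are usually analyzed by bounding their normalization factor. When the parameter is a probability vector, it is enough to replace the exponential function by a chord (Kivinen and Warmuth, 1997; Schapire and Singer, 1999). Tsuda et al. (2005) carried this analysis over to a positive definite parameter matrix $W$ of trace one. The normalization factor is then $\operatorname{tr}\exp(\log W+C)$, where $W$ and $C$ need not commute. They first separate the two matrices with the inequality $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\,\exp B)$ of Golden (1965) and Thompson (1965), and then apply the chord. Later analyses take the same first step (e.g., Youssry et al., 2018; Sakaue, 2026). Gong et al. (2025) extend the resulting bound to other convex functions, again obtaining the exponential case from Golden-Thompson.

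Most of the work in these proofs is done by the cited inequality. Its standard proof bounds traces of long alternating matrix products by induction and then passes to the limit in the Lie product formula (see Bhatia, 1997).

In this paper, we show that the two matrices need not be separated. We add a correction to the chord so that it bounds the exponential on the whole real line. We evaluate this bound at the differences between the eigenvalues of $\log W+C$ and those of $\log W$, and take a weighted sum. The correction sums to a non-positive number, and what remains is the desired bound.

Summing a scalar inequality over two eigenbases is the classical method behind Klein's inequality and its generalizations (Petz, 1994). Mackey et al. (2014) use it for matrix concentration. Our weights are, up to normalization, the distributions of Nussbaum and Szkoła (2009), and it is known that these reproduce the first two moments of a difference of matrix logarithms (Tomamichel and Hayashi, 2013). Kumar and Meka (2026) obtain inequalities of Golden-Thompson type by comparing $\operatorname{tr}f(A+B)$ with a different double sum, over the eigenbases of $A$ and $B$. Our contribution is the corrected chord and its use in this setting, which to our knowledge are new. The learning bounds themselves are due to Tsuda et al. (2005).

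The complete proof of their main result, Theorem 4.1, consists of Lemmas 2.1 and 2.2 and the short calculation in Appendix B. The results in Sections 3 and 4 carry the same numbers as in their paper.

## 2. Preliminaries

We fix the notation and prove the two lemmas on which everything else rests.

### 2.1 Matrix Basics

All matrices are real and of size $d\times d$. By the spectral theorem, a symmetric matrix can be written as $A=\sum_i\lambda_iu_iu_i^\top$ with orthonormal $u_i$. We set $f(A)=\sum_if(\lambda_i)u_iu_i^\top$. This defines $\exp A$ and, for positive definite $A$, $\log A$.

A *density matrix* is a symmetric positive semi-definite matrix of trace one. If $W$ is a density matrix, then $\operatorname{tr}(WA)=\sum_i\lambda_i\,u_i^\top Wu_i$ is a weighted average of the eigenvalues of $A$. All the weights are positive when $W$ is positive definite. For any square $X$ we write $\operatorname{sym}(X)=(X+X^\top)/2$, so that $\operatorname{tr}(WX)=\operatorname{tr}(W\operatorname{sym}(X))$.

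### 2.2 The Chord Bound

For $a<b$, let

$$\ell(x)=\frac{(b-x)e^a+(x-a)e^b}{b-a},\qquad q(x)=(x-a)(x-b).$$

The chord inequality $e^x\le\ell(x)$ holds only on $[a,b]$, which is where $q(x)\le0$. The following version holds everywhere.

**Lemma 2.1** *There are constants $\beta,\gamma\ge0$ such that for all real $x$,*

$$e^x\le\ell(x)+(\beta+\gamma e^x)\,q(x).\tag{2.1}$$

**Proof** We use the classical integral form of the interpolation error. For $y>0$, let

$$g(y)=\int_0^1\frac{e^{(1-s)b}-e^{(1-s)a}}{b-a}\;y^s\,ds .$$

Since $(x-c)\int_0^1e^{(1-s)c+sx}\,ds=e^x-e^c$ for every $c$,

$$q(x)\,g(e^x)=\frac{(x-a)(e^x-e^b)-(x-b)(e^x-e^a)}{b-a}=e^x-\ell(x).$$

As a positive mixture of the powers $y^s$ with $0<s<1$, the function $g$ is positive, increasing and concave. Let $\beta+\gamma y$ be the line that meets $g$ at $y=e^a$ and $y=e^b$. It lies below $g$ between these points and above $g$ elsewhere. Hence $q(x)g(e^x)\le q(x)(\beta+\gamma e^x)$ for all $x$, which is (2.1). Finally, $\gamma\ge0$ because $g$ is increasing, and $\beta\ge0$ because $\beta+\gamma y\ge g(y)>0$ for all $0<y<e^a$. ■

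**Lemma 2.2** *Let $W$ be a positive definite density matrix, let $C$ be symmetric with eigenvalues in $[a,b]$, and let $r=\operatorname{tr}(WC)$. Then for every real $\tau$,*

$$\operatorname{tr}\exp(\log W+\tau C)\le\frac{b-r}{b-a}\,e^{\tau a}+\frac{r-a}{b-a}\,e^{\tau b}.\tag{2.2}$$

**Proof** For $\tau=0$ both sides equal one. Otherwise we may assume $\tau=1$, by replacing $C$ with $\tau C$ and $[a,b]$ with the interval between $\tau a$ and $\tau b$. The right hand side is then $\ell(r)$.

Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $\log W$ and $\log W+C$, with eigenvalues $h_i$ and $k_j$. Put $x_{ij}=k_j-h_i$ and $p_{ij}=(u_i^\top v_j)^2$. Since $C$ is the difference of the two matrices,

$$u_i^\top Cv_j=x_{ij}\,u_i^\top v_j .$$

Together with $\sum_jv_jv_j^\top=\sum_iu_iu_i^\top=I$, this gives

$$\sum_jp_{ij}f(x_{ij})=u_i^\top f(C)u_i,\qquad\sum_ip_{ij}f(x_{ij})=v_j^\top f(C)v_j\tag{2.3}$$

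for $f(x)=1,x,x^2$. Indeed, the summands in these three cases are $(u_i^\top v_j)^2$, $(u_i^\top Cv_j)(u_i^\top v_j)$ and $(u_i^\top Cv_j)^2$. By linearity, (2.3) also holds for $f=\ell$ and $f=q$.

Now set $x=x_{ij}$ in (2.1), multiply by $e^{h_i}p_{ij}$, and sum over $i$ and $j$. Using $e^{h_i}e^{x_{ij}}=e^{k_j}$ and (2.3), we get

$$\sum_je^{k_j}\le\sum_ie^{h_i}\,u_i^\top\ell(C)u_i+\beta\sum_ie^{h_i}\,u_i^\top q(C)u_i+\gamma\sum_je^{k_j}\,v_j^\top q(C)v_j .$$

The left hand side is $\operatorname{tr}\exp(\log W+C)$. The first sum on the right is $\operatorname{tr}(W\ell(C))=\ell(r)$. The other two are non-positive, because $q\le0$ at every eigenvalue of $C$. ■

The proof explains the form of (2.1). When $W$ and $C$ do not commute, differences $x_{ij}$ outside $[a,b]$ can carry positive weight, so the plain chord does not apply. However, the row sums in (2.3) let us add any positive multiple of $q(x)$ at no cost, and the column sums do the same for $e^xq(x)$.

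### 2.3 Von Neumann Divergence

For density matrices $U$ and $W$, with $W$ positive definite, the von Neumann divergence is

$$\Delta(U,W)=\operatorname{tr}(U\log U-U\log W),$$

where $0\log0=0$. Section 3 uses Klein's inequality $\Delta(U,W)\ge0$, whose usual proof we recall. Let $\mu_i$ and $w_j$ be the eigenvalues of $U$ and $W$, and let $p_{ij}$ be the squared inner products of their eigenvectors. Every row and column of $(p_{ij})$ sums to one, so

$$\Delta(U,W)=\sum_{i,j}p_{ij}\,\mu_i\log\frac{\mu_i}{w_j}\ge\sum_{i,j}p_{ij}(\mu_i-w_j)=0 .$$

## 3. On-line Learning

As a first application of Lemma 2.2, we recover the loss bounds for the MEG update. Section 4 does not depend on this section.

### 3.1 The MEG Update

The learner starts from a positive definite density matrix $W_1$. In trial $t$ it sees a square matrix $X_t$, predicts $\hat y_t=\operatorname{tr}(W_tX_t)$, and is charged $(y_t-\hat y_t)^2$ for the real label $y_t$. With learning rate $\eta>0$, its next parameter is

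$$W_{t+1}=\frac1{Z_t}\exp\big(\log W_t+2\eta(y_t-\hat y_t)\operatorname{sym}(X_t)\big),\tag{3.1}$$

where $Z_t$ makes the trace equal to one.

### 3.2 Relative Loss Bounds

Assume that the eigenvalues of each $\operatorname{sym}(X_t)$ lie in some interval of length $R>0$. For a sequence $S$ of $T$ examples and a density matrix $U$, let

$$L_{MEG}(S)=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad L_U(S)=\sum_{t=1}^T(y_t-\operatorname{tr}(UX_t))^2 .$$

We bound a single trial first and then sum over the trials.

**Lemma 3.1** *Let $\kappa>0$ and $\eta=2\kappa/(2+R^2\kappa)$. Then for every density matrix $U$,*

$$\eta\,(y_t-\hat y_t)^2-\kappa\,(y_t-\operatorname{tr}(UX_t))^2\le\Delta(U,W_t)-\Delta(U,W_{t+1}).\tag{3.2}$$

Appendix A derives this from Lemma 2.2.

**Lemma 3.2** *Let $c>0$ and $\eta=2c/(R^2(2+c))$. Then for every density matrix $U$,*

$$L_{MEG}(S)\le\Big(1+\frac c2\Big)L_U(S)+\Big(\frac12+\frac1c\Big)R^2\,\Delta(U,W_1).$$

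**Proof** Take $\kappa=c/R^2$ and sum (3.2) over $t$. Since $\Delta(U,W_{T+1})\ge0$, we obtain $\eta L_{MEG}(S)\le\kappa L_U(S)+\Delta(U,W_1)$. Dividing by $\eta$ gives the claim. ■

## 4. Bregman Projection and *DefiniteBoost*

We now turn to the main theorem.

### 4.1 Preliminaries

We are given arbitrary square matrices $C_1,\dots,C_n$ and a positive definite density matrix $W_1$. The Bregman projection problem is to minimize $\Delta(W,W_1)$ over the density matrices that satisfy

$$\operatorname{tr}(WC_j)\le0,\qquad j=1,\dots,n.\tag{4.1}$$

In step $t$, DefiniteBoost picks a violated constraint $j_t$ and a step size $\alpha_t$, and sets

$$W_{t+1}=\frac1{Z_t}\exp\big(\log W_t-\alpha_t\operatorname{sym}(C_{j_t})\big),\tag{4.2}$$

where $Z_t$ again normalizes the trace. We write $r_t=\operatorname{tr}(W_tC_{j_t})$ for the violation. We let $\lambda_t^{\min}<\lambda_t^{\max}$ be lower and upper bounds on the eigenvalues of $\operatorname{sym}(C_{j_t})$.

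### 4.2 Approximate Bregman Projections

An exact projection would choose $\alpha_t$ to minimize $Z_t$. DefiniteBoost instead minimizes the upper bound

$$B_t(\alpha)=\frac{(\lambda_t^{\max}-r_t)\,e^{-\alpha\lambda_t^{\min}}+(r_t-\lambda_t^{\min})\,e^{-\alpha\lambda_t^{\max}}}{\lambda_t^{\max}-\lambda_t^{\min}},$$

which leads to the step size

$$\widehat\alpha_t=\frac1{\lambda_t^{\max}-\lambda_t^{\min}}\log\frac{1-r_t/\lambda_t^{\min}}{1-r_t/\lambda_t^{\max}}.\tag{4.3}$$

For a violated constraint, (4.3) is defined exactly when $\lambda_t^{\min}<0<r_t<\lambda_t^{\max}$, and it is then positive. In the remaining cases $\operatorname{sym}(C_{j_t})$ is positive semi-definite and nonzero, so no positive definite matrix satisfies the constraint.

Tsuda et al. (2005, Appendix E) also choose their step size as the minimizer of this bound, but they print the fraction in (4.3) as $(1+r_t/\lambda_t^{\max})/(1+r_t/\lambda_t^{\min})$. The two expressions agree when $\lambda_t^{\min}=-\lambda_t^{\max}$. In general the printed one is not the minimizer, and Appendix C shows that the theorem requires (4.3) even for diagonal matrices.

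**Theorem 4.1** *For any constraints $j_1,\dots,j_T$ and any real step sizes $\alpha_t$ in (4.2),*

$$\operatorname{tr}\exp\Big(\log W_1-\sum_{t=1}^T\alpha_t\operatorname{sym}(C_{j_t})\Big)\le\prod_{t=1}^TB_t(\alpha_t).\tag{4.4}$$

*In particular, DefiniteBoost with the step sizes (4.3) satisfies*

$$\operatorname{tr}\exp\Big(\log W_1-\sum_{t=1}^T\widehat\alpha_t\operatorname{sym}(C_{j_t})\Big)\le\prod_{t=1}^T\rho(r_t),\tag{4.5}$$

*where*

$$\rho(r_t)=\Big(1-\frac{r_t}{\lambda_t^{\max}}\Big)^{\frac{\lambda_t^{\max}}{\lambda_t^{\max}-\lambda_t^{\min}}}\Big(1-\frac{r_t}{\lambda_t^{\min}}\Big)^{\frac{-\lambda_t^{\min}}{\lambda_t^{\max}-\lambda_t^{\min}}}.$$

The left hand side is the product of the normalization factors, and Lemma 2.2 bounds each of them. Appendix B gives the calculation.

### 4.3 Convergence Speed

The bound on the number of iterations follows directly from (4.5), with no appeal to duality.

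**Corollary 4.2** *Suppose that some density matrix satisfies (4.1), that all $\operatorname{sym}(C_j)$ have eigenvalues in $[-\lambda,\lambda]$, and that $W_1=\frac1dI$. Run DefiniteBoost with $\lambda_t^{\max}=-\lambda_t^{\min}=\lambda$, choosing a constraint with $r_t\ge\varepsilon>0$ as long as one exists. Then it stops after at most $2\lambda^2\log d/\varepsilon^2$ updates, and the final matrix $W$ satisfies $\operatorname{tr}(WC_j)\le\varepsilon$ for all $j$.*

**Proof** Let $U$ be a density matrix satisfying (4.1). We have $r_t<\lambda$, since otherwise $\operatorname{sym}(C_{j_t})=\lambda I$ and $U$ would violate this constraint. So each $\widehat\alpha_t$ is defined and positive.

After $T$ updates, let $G=-\sum_t\widehat\alpha_t\operatorname{sym}(C_{j_t})$. Then $\operatorname{tr}(UG)\ge0$, so $G$ has a non-negative eigenvalue. By (4.5),

$$\frac1d\le\frac1d\operatorname{tr}\exp G\le\prod_{t=1}^T\sqrt{1-r_t^2/\lambda^2}\le\exp\Big(-\frac{T\varepsilon^2}{2\lambda^2}\Big).$$

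Taking logarithms bounds $T$. The last claim is the stopping rule. ■

## 5. Summary and Discussion

We proved the DefiniteBoost theorem and the MEG loss bound from one scalar inequality and one finite double sum. Non-commutativity is handled entirely by the identity $u_i^\top Cv_j=(k_j-h_i)\,u_i^\top v_j$. The same proof applies to Hermitian matrices, with $p_{ij}=|u_i^*v_j|^2$.

The other routes that we know of need more machinery.

- **Golden-Thompson.** The original proof uses two short matrix lemmas in addition to the Golden-Thompson inequality. Ours also uses two short lemmas, but they replace that inequality as well. The induction on matrix products and the Lie product formula both disappear.
- **Data processing.** Inequality (2.2) is the convex dual of the monotonicity of $\Delta$ under two-outcome measurements. Monotonicity follows from the integral formula of Frenkel (2023), which now has short proofs by Yoeli and Gour (2026) and Girardi (2026). These use an integral over shifted matrices, Sylvester's law of inertia and an interchange of integrals. One must then still deduce monotonicity and pass to the dual.
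- **Smoothness.** One can differentiate the trace exponential twice and bound its Hessian (Nesterov, 2007). In its usual form this gives a quadratic estimate like (A.1) below, which is too weak to yield the factor $\rho(r_t)$.

Our argument takes no limit, derivative or integral of a matrix function. It does not prove the Golden-Thompson inequality or general data processing, and it does not need to. The learning bounds depend on $C$ only through its mean $\operatorname{tr}(WC)$ and its spectral range. The range is described by a quadratic condition, and (2.3) is exact for quadratics.

## Appendix A. Proof of Lemma 3.1

We first weaken (2.2) by the scalar argument of Hoeffding (1963). Let $\varphi(\tau)$ be the logarithm of its right hand side. Then $\varphi(0)=0$, $\varphi'(0)=r$ and $\varphi''(\tau)=\theta(1-\theta)(b-a)^2$, where $\theta\in[0,1]$ is the share of the second term in that right hand side. Thus $\varphi''\le(b-a)^2/4$, and

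$$\log\operatorname{tr}\exp(\log W+\tau C)\le\tau r+\tau^2(b-a)^2/8.\tag{A.1}$$

Put $\delta=y_t-\hat y_t$, $\delta_U=y_t-\operatorname{tr}(UX_t)$ and $\tau=2\eta\delta$. By (3.1),

$$\log W_{t+1}=\log W_t+\tau\operatorname{sym}(X_t)-(\log Z_t)I.$$

Using (A.1) and then $2\eta\delta\delta_U\le\eta^2\delta^2/\kappa+\kappa\delta_U^2$, we get

$$\begin{aligned}\Delta(U,W_t)-\Delta(U,W_{t+1})&=\tau\operatorname{tr}(UX_t)-\log Z_t\\&\ge2\eta\delta(\delta-\delta_U)-\tfrac12\eta^2R^2\delta^2\\&\ge\Big(2\eta-\eta^2\Big(\frac{R^2}2+\frac1\kappa\Big)\Big)\delta^2-\kappa\delta_U^2 .\end{aligned}$$

Since $R^2/2+1/\kappa=1/\eta$, the last line equals $\eta\delta^2-\kappa\delta_U^2$. ■

## Appendix B. Proof of Theorem 4.1

By (4.2),

$$\log W_{t+1}=\log W_t-\alpha_t\operatorname{sym}(C_{j_t})-(\log Z_t)I.$$

Sum over $t$, exponentiate and take the trace. Since $\operatorname{tr}W_{T+1}=1$, the left hand side of (4.4) equals $\prod_tZ_t$. Lemma 2.2 with $W=W_t$, $C=\operatorname{sym}(C_{j_t})$ and $\tau=-\alpha_t$ gives $Z_t\le B_t(\alpha_t)$. This proves (4.4).

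To evaluate $B_t(\widehat\alpha_t)$, write $a=\lambda_t^{\min}$, $b=\lambda_t^{\max}$ and $\theta=-a/(b-a)\in(0,1)$. Let

$$P=(1-r_t/b)\,e^{-\alpha a},\qquad Q=(1-r_t/a)\,e^{-\alpha b}.$$

For every $\alpha$ we have

$$B_t(\alpha)=(1-\theta)P+\theta Q,\qquad\rho(r_t)=P^{1-\theta}Q^{\theta},\tag{B.1}$$

where the second identity uses $(1-\theta)a+\theta b=0$. The step size (4.3) is the unique $\alpha$ for which $P=Q$. Hence $B_t(\widehat\alpha_t)=\rho(r_t)$, which proves (4.5). ■

## Appendix C. The Signs in the Step Size

Let $a<0<r<b$, and consider a single step with

$$C_1=\operatorname{diag}(a,b),\qquad W_1=\frac1{b-a}\operatorname{diag}(b-r,\;r-a),$$

and with eigenvalue bounds $a$ and $b$. Then $r_1=r$, and (4.4) is an equality for every step size. By (B.1) and the weighted inequality of arithmetic and geometric means, $B_1(\alpha)>\rho(r)$ unless $\alpha=\widehat\alpha_1$. So the factor $\rho(r)$ cannot be improved, and (4.3) is the only step size that attains it.

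For example, take $a=-1$, $b=2$ and $r=1/2$. Then (4.3) gives $\widehat\alpha_1=\frac13\log2$ and $Z_1^3=\rho(r)^3=27/32$. The printed formula gives the step size $\frac13\log\frac52$, for which $Z_1^3=343/400>27/32$.
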